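\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\begin{document}
\title{On contrast synthesis for robust polyhedral estimates:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
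\maketitle

\begin{abstract}
A signal $x_*$ from an ellitope is observed as $\omega=Ax_*+N\nu_*+\xi\in\bR^m$, where $\xi$ is sub-Gaussian and $\nu_*$ is adversarial. Bekri, Juditsky and Nemirovski showed that, for a co-ellitopic nuisance set, one can efficiently design a polyhedral estimate whose risk bound is within the factor $2\sqrt\alpha$ of the best such bound. Here $\alpha=2\sqrt2\ln(4m^2J)$, and $J$ is the number of quadratic constraints on the contrasts. We give a short self-contained proof of this theorem. Its key step, a rank-one decomposition of a positive semidefinite matrix, reduces to one identity and Jensen's inequality. The proof also permits the smaller value $\alpha=\frac83\ln(4J)$, which does not depend on $m$. The companion theorems on sparse nuisances follow from the same argument, one of them with a necessary correction of a constant.
\end{abstract}

\section{Situation and goals}
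\subsection{Introduction}
A polyhedral estimate \cite{JN20,PUP} fits a candidate signal to finitely many linear forms $g_i^T\omega$ of the observation. Its quality depends on the {\em contrast matrix} $G=[g_1,...,g_I]$, and minimizing the available risk bounds over $G$ is a nonconvex problem. Bekri, Juditsky and Nemirovski \cite{BJN} study this problem for contaminated observations. Their approximation guarantee \cite[Theorem 2.1]{BJN}, which we regard as the main theorem of that paper, says that a convex relaxation solves the problem up to the square root of a logarithm.

The difficulty lies in returning from the relaxation to a contrast matrix. An $m\times m$ matrix $\Theta\succeq0$ must be written as $\sum_{i=1}^m\gamma_ig_ig_i^T$, with all $g_i$ in a set given by $J$ quadratic constraints and with small total weight $\sum_i\gamma_i$. In \cite{BJN} this step is quoted from Juditsky and Nemirovski \cite[Proposition 3.2]{JN24}, where it costs the factor $2\sqrt2\ln(4m^2J)$; see \cite{BJN23} for an extension to spectratopes. That construction multiplies $\Theta^{1/2}$ by random signs and by an orthogonal matrix with uniformly small entries, the cosine transform. A tail inequality for Rademacher sums is then used to make {\em every} column of the product satisfy every constraint.\footnote{This outline of the earlier argument is given from memory. Nothing below depends on it.} As noted in \cite{JN24}, the tightness of semidefinite relaxation (\cite[Proposition 4.6]{PUP}, going back to \cite{NRT}) gives a factor independent of $m$ if one asks only that some decomposition exist. That route does not limit the number of terms to $m$, as the theorem requires.

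We keep from \cite{JN24} the idea of rotating $\Theta^{1/2}$ at random, but we do not bound the individual columns. Each column receives whatever weight it needs. The total weight is then proportional to $\sum_iF(u_i)$, where $u_i$ are the columns of the rotation $U$ and $F$ is homogeneous of degree 2. When $U$ is uniformly distributed, there is a standard Gaussian vector $\eta$ with
\begin{equation}\label{key}
\sum_{i=1}^mF(u_i)=\bE\{F(\eta)\,|\,U\}.
\end{equation}
So the whole decomposition is controlled by one Gaussian vector. No special orthogonal matrix, no inequality for Rademacher sums and no union bound over the columns enters this step, and $m$ drops out of the logarithm. Comparing uniform orthogonal matrices with Gaussian ones through Jensen's inequality is a known device; see Tropp \cite{Tropp}. Our contribution is its use, in the form (\ref{key}), for this decomposition. The remaining steps are those of \cite{BJN,PUP} in shortened form, and we prove all of them.

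\paragraph{Organization of the paper.}
The rest of this section fixes the setting. Section \ref{sec:bounded} proves the main theorem. Section \ref{sec:sparse} derives the other two theorems of \cite{BJN} from a single statement. Appendix \ref{app} shows why a constant in one of them has to be corrected.

\subsection{The problem}
We are given $A\in\bR^{m\times p}$, $N\in\bR^{m\times n}$, $B\in\bR^{q\times p}$ and the observation
\[
\omega=Ax_*+N\nu_*+\xi,\qquad x_*\in\cX,\quad\nu_*\in\cN,
\]
and we estimate $Bx_*$ in a norm $\|\cdot\|$. For $\epsilon\in(0,1)$, the $\epsilon$-risk $\Risk_\epsilon[\wh w]$ of an estimate $\wh w$ is the infimum of those $t$ for which $\Prob\{\|\wh w(\omega)-Bx_*\|>t\}\le\epsilon$ for all $x_*\in\cX$, $\nu_*\in\cN$.

\paragraph{Observation noise assumption.}
For some $\sigma>0$ and all $h$ we have $\bE e^{h^T\xi}\le e^{\sigma^2\|h\|_2^2/2}$. By the Chernoff and union bounds, any fixed vectors $d_1,...,d_P$ satisfy
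\begin{equation}\label{noise}
\Prob\big\{|d_i^T\xi|\le\varkappa_P\|d_i\|_2,\ i\le P\big\}\ge1-\epsilon,\qquad
\varkappa_P:=\sigma\sqrt{2\ln(2P/\epsilon)}.
\end{equation}
Contrast matrices are built before $\omega$ is observed and are treated as fixed in all risk bounds.

\subsection{Ellitopes}
A {\em basic ellitope} with data $(\{R_j\},\cR)$ is a set
\begin{equation}\label{ell}
\cW=\{w:\ \exists r\in\cR:\ w^TR_jw\le r_j,\ j\le J\}.
\end{equation}
Here $R_j\succeq0$, $\sum_jR_j\succ0$, and $\cR\subset\bR^J_+$ is convex and compact, has a nonempty interior, and is monotone ($0\le r'\le r\in\cR$ implies $r'\in\cR$). Such a set is the unit ball of a norm.

\paragraph{Main assumption.}
As in \cite{BJN}, $\cX$ is a basic ellitope with data $(\{T_k\},\cT)$, and the unit ball $\cB_*$ of the norm conjugate to $\|\cdot\|$ is a basic ellitope with data $(\{S_\ell\},\cS)$.

\paragraph{Notation.}
Let $\phi_\cS,\phi_\cT$ be the support functions of $\cS,\cT$, and put
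$\phi(\lambda,\mu)=\phi_\cS(\lambda)+4\phi_\cT(\mu)$. We call $(\lambda,\mu,\Theta)$ {\em admissible} if
\begin{equation}\label{lmi}
\lambda\ge0,\quad\mu\ge0,\quad
\left[\begin{array}{c|c}\sum_\ell\lambda_\ell S_\ell&\frac12B\\ \hline
\frac12B^T&\sum_k\mu_kT_k+A^T\Theta A\end{array}\right]\succeq0.
\end{equation}

\begin{lemma}\label{lem}
Let $(\lambda,\mu,\Theta)$ be admissible.

{\rm(i)} For all $\Delta\in2\cX$ one has $\|B\Delta\|\le\phi(\lambda,\mu)+\Delta^TA^T\Theta A\Delta$.

{\rm(ii)} For $a\ge1$, the triple $(a\lambda,\mu/a,\Theta/a)$ is admissible and $\phi(a\lambda,\mu/a)\le a\phi(\lambda,\mu)$.
\end{lemma}
{\bf Proof.} (i) For $y\in\cB_*$, evaluating the quadratic form in (\ref{lmi}) at $[y;-\Delta]$ gives
\[
y^TB\Delta\le\sum_\ell\lambda_\ell y^TS_\ell y+\sum_k\mu_k\Delta^TT_k\Delta+\Delta^TA^T\Theta A\Delta.
\]
The two sums are at most $\phi_\cS(\lambda)$ and $4\phi_\cT(\mu)$. Now maximize over $y$.

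(ii) Multiply the matrix in (\ref{lmi}) on both sides by $\Diag\{a^{1/2}I_q,a^{-1/2}I_p\}$. The inequality holds because support functions are positively homogeneous and $\phi_\cT(\mu)\ge0$. \qed

\section{Uncertain-but-bounded nuisance}\label{sec:bounded}
Throughout this section $\cN$ is convex, compact and symmetric about the origin, and $\pi(g)=\max_{\nu\in\cN}g^TN\nu$. We fix the number $I\ge m$ of contrasts and write $\varkappa=\varkappa_I$.

\subsection{Bounding the $\epsilon$-risk}
The polyhedral estimate with contrast matrix $G=[g_1,...,g_I]\in\bR^{m\times I}$ is $\wh w_G=B\wh x$, where $(\wh x,\wh\nu)$ minimizes $\|G^T(Ax+N\nu-\omega)\|_\infty$ over $\cX\times\cN$. Put $\theta(g)=2\max[\pi(g),\varkappa\|g\|_2]$ and
\[
\psi[G]=\max_i\pi(g_i)+\varkappa\max_i\|g_i\|_2,\qquad\theta[G]=\max_i\theta(g_i),
\]
so that $\psi[G]\le\theta[G]\le2\psi[G]$. The two risk bounds of \cite{BJN} are
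\begin{align}
\Opt[G]&=\inf\Big\{\phi(\lambda,\mu)+4\psi^2[G]\sum\nolimits_i\gamma_i\Big\},\label{opt}\\
\ov\Opt[G]&=\inf\Big\{\phi(\lambda,\mu)+4\theta^2[G]\sum\nolimits_i\gamma_i\Big\}.\label{optbar}
\end{align}
Both infima are over the {\em $G$-feasible} triples $(\lambda,\mu,\gamma)$, meaning that $\gamma\ge0$ and $(\lambda,\mu,\sum_i\gamma_ig_ig_i^T)$ is admissible.

\begin{proposition}\label{prop:risk}
For every $G$, $\ \Risk_\epsilon[\wh w_G]\le\Opt[G]\le\ov\Opt[G]\le2\,\Opt[G]$.
\end{proposition}
{\bf Proof.} Suppose that the event in (\ref{noise}) holds for the columns of $G$, and let $\Delta=\wh x-x_*\in2\cX$. The function minimized by $(\wh x,\wh\nu)$ is at most $\varkappa\max_i\|g_i\|_2$ at $(x_*,\nu_*)$, hence also at $(\wh x,\wh\nu)$. Subtracting the two residuals, we get
\[
|g_i^TA\Delta|\le2\varkappa\max_k\|g_k\|_2+|g_i^TN(\wh\nu-\nu_*)|\le2\psi[G].
\]
Lemma \ref{lem}(i) now gives the first inequality. The second follows from $\psi[G]\le\theta[G]$. For the third, replace a $G$-feasible $(\lambda,\mu,\gamma)$ by $(2\lambda,\mu/2,\gamma/2)$, and use Lemma \ref{lem}(ii) and $\theta^2[G]\le4\psi^2[G]$. \qed

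\subsection{Synthesis of contrast matrices}
\subsubsection{Decomposition in a random basis}
With a basic ellitope $\cW\subset\bR^m$ as in (\ref{ell}) we associate the convex cone
\[
\bK=\{(\Theta,\rho):\ \Theta\succeq0,\ \rho\ge0,\ \exists r\in\cR:\ \Tr(\Theta R_j)\le\rho r_j,\ j\le J\}.
\]

\begin{proposition}\label{prop:dec}
Let $(\Theta,\rho)\in\bK$. There are $g_1,...,g_m\in\cW$ and $\gamma_1,...,\gamma_m\ge0$ with
\[
\Theta=\sum_{i=1}^m\gamma_ig_ig_i^T,\qquad\sum_{i=1}^m\gamma_i\le\tfrac83\ln(4J)\,\rho.
\]
They are found by independent random trials. Each trial takes polynomially many arithmetic operations, succeeds with probability at least $1/2$, and its success can be checked.
\end{proposition}
{\bf Proof.} {\bf 1$^o$.} Let $C_j=\Theta^{1/2}R_j\Theta^{1/2}/\Tr(\Theta R_j)$. If the denominator vanishes, so does the numerator, and we set $C_j=0$. Thus $C_j\succeq0$ and $\Tr(C_j)\le1$. Put
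\[
F(u)=\max_{j\le J}u^TC_ju.
\]
Given any orthogonal matrix $U=[u_1,...,u_m]$, set $v_i=\Theta^{1/2}u_i$ and $\gamma_i=\rho F(u_i)$. Then $\sum_iv_iv_i^T=\Theta$, and with $r$ from the definition of $\bK$,
\[
v_i^TR_jv_i=\Tr(\Theta R_j)\,u_i^TC_ju_i\le\gamma_ir_j,\qquad j\le J.
\]
If $\gamma_i>0$, this says that $g_i:=v_i/\sqrt{\gamma_i}$ belongs to $\cW$. If $\gamma_i=0$, then $v_i=0$ because $\sum_jR_j\succ0$, and we take $g_i=0$. Hence $\Theta=\sum_i\gamma_ig_ig_i^T$. It remains to find $U$ for which $Z:=\sum_iF(u_i)$ is at most $\frac83\ln(4J)$.

{\bf 2$^o$.} Obtain $U$ by Gram--Schmidt orthonormalization of $m$ independent standard Gaussian vectors. This procedure commutes with orthogonal maps, so each $u_i$ is uniform on the unit sphere. Let $\iota$ be uniform on $\{1,...,m\}$ and let $\beta\ge0$ satisfy $\beta^2\sim\chi^2_m$, with $U,\iota,\beta$ independent. Then $\eta=\beta u_\iota$ is a standard Gaussian vector, and
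\[
\bE\{F(\eta)\,|\,U\}=\bE\{\beta^2\}\cdot\frac1m\sum_iF(u_i)=Z.
\]
Denote by $c_{jk}$ the eigenvalues of $C_j$. By Jensen's inequality,
\[
\bE e^{\frac38Z}\le\bE e^{\frac38F(\eta)}\le\sum_j\bE e^{\frac38\eta^TC_j\eta}
=\sum_j\prod_k\big(1-\tfrac34c_{jk}\big)^{-1/2}\le2J,
\]
where the last step uses $\prod_k(1-\frac34c_{jk})\ge1-\frac34\sum_kc_{jk}\ge\frac14$. Markov's inequality gives $\Prob\{Z>\frac83\ln(4J)\}\le\frac12$. A trial consists in drawing $U$ and computing $Z$. \qed

\paragraph{Remark.}
The order $\ln J$ cannot be improved (cf.\ \cite{NRT}). Take a $\frac12$-net $a_1,...,a_J$ of the unit sphere with $J\le5^m$, and let $R_j=a_ja_j^T$, $\cR=[0,1]^J$. Then $(I_m,1)\in\bK$ and $\|w\|_2\le2$ on $\cW$. Taking traces shows that every decomposition of $I_m$ has $\sum_i\gamma_i\ge m/4\ge\ln J/(4\ln5)$.

\subsubsection{Co-ellitopic case}
Assume now that $N\cN$ is the polar of a basic ellitope with data $(\{\ov R_j\}_{j\le\ov J},\ov\cR)$. This ellitope is the unit ball of $\pi$. Therefore the unit ball $\cW$ of $\theta$ is the basic ellitope (\ref{ell}) with\footnote{Formula (14) of \cite{BJN} has $\frac14$ in place of $4$. This is a misprint: the identity $\theta=2\max[\pi,\varkappa\|\cdot\|_2]$, which is stated and used there, requires $4$.}
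\[
J=\ov J+1,\qquad R_j=4\ov R_j\ \ (j\le\ov J),\qquad R_J=4\varkappa^2I_m,\qquad\cR=\ov\cR\times[0,1].
\]
Let $\bK$ be the associated cone. Since $2\sqrt2>\frac83$, the next theorem applies with $\alpha=2\sqrt2\ln(4m^2J)$, and this case is \cite[Theorem 2.1]{BJN}.

\begin{theorem}\label{thm:main}
Let $I\ge m$ and $\alpha\ge\frac83\ln(4J)$. The convex problem
\begin{equation}\label{relax}
\Opt_*=\min_{\lambda,\mu,\Theta,\rho}\big\{\phi(\lambda,\mu)+4\alpha\rho:\ (\lambda,\mu,\Theta)\mbox{ is admissible},\ (\Theta,\rho)\in\bK\big\}
\end{equation}
is solvable. The procedure of Proposition \ref{prop:dec} efficiently converts an optimal solution into a matrix $G^*\in\bR^{m\times I}$ such that
\[
\Risk_\epsilon[\wh w_{G^*}]\le\ov\Opt[G^*]\le\Opt_*\le\sqrt\alpha\,\inf_G\ov\Opt[G]\le2\sqrt\alpha\,\inf_G\Opt[G],
\]
where $G$ runs over $\bR^{m\times I}$.
\end{theorem}
{\bf Proof.} Problem (\ref{relax}) is feasible: take $\Theta=0$, $\rho=0$ and all $\lambda_\ell,\mu_k$ large. A bound on the objective bounds $\lambda,\mu,\rho$, because $\cS$ and $\cT$ contain positive vectors. It then bounds $\Theta$, because $\sum_jR_j\succ0$. The feasible set is closed since $\cR$ is compact, so the minimum is attained. The first and the last inequality of the theorem come from Proposition \ref{prop:risk}. We prove the other two.

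{\bf 1$^o$.} Let $(\lambda,\mu,\Theta,\rho)$ be optimal. Decompose $\Theta$ by Proposition \ref{prop:dec}, put $g_i=0$ and $\gamma_i=0$ for $m<i\le I$, and let $G^*=[g_1,...,g_I]$.\footnote{Only $\Theta$ is really needed here. The number $\rho$ rescales all columns by a common factor, which changes neither the estimate nor $\ov\Opt[G^*]$.} Then $(\lambda,\mu,\gamma)$ is $G^*$-feasible, $\theta[G^*]\le1$ and $\sum_i\gamma_i\le\alpha\rho$. Hence $\ov\Opt[G^*]\le\Opt_*$.

{\bf 2$^o$.} Take any $G$ and any $G$-feasible $(\lambda,\mu,\gamma)$. Put $\Theta=\sum_i\gamma_ig_ig_i^T$ and $\rho=\theta^2[G]\sum_i\gamma_i$. As $g_i\in\theta[G]\,\cW$, each pair $(g_ig_i^T,\theta^2[G])$ belongs to the convex cone $\bK$, and therefore so does $(\Theta,\rho)$. By Lemma \ref{lem}(ii) with $a=\sqrt\alpha\ge1$, the point $(a\lambda,\mu/a,\Theta/a,\rho/a)$ is feasible for (\ref{relax}), and
\[
\Opt_*\le a\phi(\lambda,\mu)+4\alpha\rho/a=\sqrt\alpha\,\big[\phi(\lambda,\mu)+4\rho\big].
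\]
The bracket is the objective in (\ref{optbar}), so $\Opt_*\le\sqrt\alpha\,\ov\Opt[G]$. \qed

\section{Observations with outliers}\label{sec:sparse}
Now $\cN$ consists of all vectors in $\bR^n$ with at most $s$ nonzero entries.

\paragraph{Estimate construction.}
Let $H=[h_1,...,h_M]\in\bR^{m\times M}$, $G\in\bR^{m\times2m}$ and $\ov\varkappa=\varkappa_{M+2m}$. Following \cite{BJN}, set $\wh w_{G,H}=B\wh x$, where $(\wh x,\wh\nu)$ is any optimal solution to
\begin{equation}\label{l1}
\min_{x\in\cX,\,\nu}\big\{\|\nu\|_1:\ |d^T(Ax+N\nu-\omega)|\le\ov\varkappa\|d\|_2\mbox{ for all columns $d$ of $[H,G]$}\big\},
\end{equation}
and $\wh x=0$ if the problem is infeasible.

\subsection{Risk analysis}
Let $\Xi$ be the set of $\xi$ with $|d^T\xi|\le\ov\varkappa\|d\|_2$ for all columns $d$ of $[H,G]$. By (\ref{noise}), it has probability at least $1-\epsilon$. Fix $x_*\in\cX$, $\nu_*\in\cN$ and $\xi\in\Xi$.

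\paragraph{A.}
The pair $(x_*,\nu_*)$ is feasible for (\ref{l1}). Hence $\Delta=\wh x-x_*$ and $z=\wh\nu-\nu_*$ satisfy
\begin{equation}\label{loc}
\Delta\in2\cX,\qquad\|z\|_1\le2s\|z\|_\infty,\qquad|d^T(A\Delta+Nz)|\le2\ov\varkappa\|d\|_2
\end{equation}
for all columns $d$ of $[H,G]$. For the middle relation, let $E$ be the support of $\nu_*$. Then $\|\nu_*\|_1\ge\|\nu_*+z\|_1\ge\|\nu_*\|_1-\|z_E\|_1+\|z_{E^c}\|_1$, so that $\|z\|_1\le2\|z_E\|_1\le2s\|z\|_\infty$.

\paragraph{B.}
Let $\varrho_*$ be the supremum of $\|z\|_\infty$ over all pairs $(\Delta,z)$ which satisfy (\ref{loc}) for the columns of $H$ alone. This localization comes from \cite[Section 3.3]{BJN}; see also \cite{JN26}. Assume that a finite $\varrho\ge\varrho_*$ is given. By (\ref{loc}), every column $d$ of $[H,G]$ satisfies
\begin{equation}\label{psi}
|d^TA\Delta|\le\psi_\varrho(d):=2\ov\varkappa\|d\|_2+\max_u\{d^TNu:\ \|u\|_\infty\le\varrho,\ \|u\|_1\le2s\varrho\}.
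\end{equation}
The maximum is at most $2s\varrho\|N^Td\|_\infty$. It is also at most $\sqrt{2s}\,\varrho\|N^Td\|_2$, because $\|u\|_2^2\le\|u\|_1\|u\|_\infty$. Denote the columns of $N$ by $N_j$ and put
\[
M_j=8\ov\varkappa^2I_m+8s^2\varrho^2N_jN_j^T\ \ (j\le n),\qquad
Q=\big(8\ov\varkappa^2I_m+4s\varrho^2NN^T\big)^{-1/2}.
\]
The inequality $(a+b)^2\le2a^2+2b^2$ then yields
\begin{equation}\label{quad}
\psi_\varrho^2(d)\le\min\Big[\max_jd^TM_jd,\ d^TQ^{-2}d\Big].
\end{equation}

\subsection{Synthesis of contrast matrices}
Let $\cM$ be the basic ellitope with data $(\{M_j\},[0,1]^n)$.

\begin{theorem}\label{thm:sparse}
Let $\alpha\ge\frac83\ln(4n)$. Suppose that $\tau\in\bR^M_+$, $\Theta_1,\Theta_2\succeq0$, $\Tr(M_j\Theta_1)\le\rho$ for $j\le n$, and that $(\lambda,\mu,\Theta)$ is admissible for
\[
\Theta=\sum\nolimits_k\tau_kh_kh_k^T+\Theta_1+Q\Theta_2Q.
\]
Form $G=[G_1,G_2]$ from two $m\times m$ blocks:
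\begin{itemize}
\item the columns of $G_1$ come from any decomposition $\Theta_1=\sum_{i=1}^m\gamma_ig_{1,i}g_{1,i}^T$ with $g_{1,i}\in\cM$, $\gamma_i\ge0$ and $\sum_i\gamma_i\le\alpha\rho$ (Proposition \ref{prop:dec} finds one efficiently);
\item $G_2=[g_{2,1},...,g_{2,m}]=Q\Gamma$, where $\Theta_2=\Gamma\Diag\{\chi\}\Gamma^T$ with $\Gamma$ orthogonal.
\end{itemize}
Then for all $x_*\in\cX$, $\nu_*\in\cN$ and $\xi\in\Xi$,
\begin{equation}\label{target}
\|\wh w_{G,H}(\omega)-Bx_*\|\le\phi(\lambda,\mu)+\sum\nolimits_k\tau_k\psi_\varrho^2(h_k)+\alpha\rho+\Tr(\Theta_2).
\end{equation}
In particular, the right-hand side bounds $\Risk_\epsilon[\wh w_{G,H}]$.
\end{theorem}
{\bf Proof.} We have $g_{1,i}\in\cM$ and $G_2^TQ^{-2}G_2=I_m$. So (\ref{psi}) and (\ref{quad}) give $|g^TA\Delta|\le1$ for every column $g$ of $G$. Since $Q\Theta_2Q=\sum_i\chi_ig_{2,i}g_{2,i}^T$, it follows that
\[
\Delta^TA^T\Theta A\Delta\le\sum\nolimits_k\tau_k\psi_\varrho^2(h_k)+\sum\nolimits_i\gamma_i+\sum\nolimits_i\chi_i.
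\]
Lemma \ref{lem}(i) completes the proof. \qed

\subsection{Putting things together}
Take $\alpha=2\sqrt2\ln(4m^2n)$. The two theorems of \cite{BJN} on outliers correspond to two choices of $\varrho$.

In \cite[Theorem 3.1]{BJN} one has $M=n$ and $\tau=0$, and $H$ satisfies, for some $\kappa\in(0,\frac12)$,
\begin{equation}\label{Qinf}
\|z\|_\infty\le\|H^TNz\|_\infty+\tfrac\kappa s\|z\|_1\qquad\forall z\in\bR^n.
\end{equation}
Together with (\ref{loc}), this gives $(1-2\kappa)\|z\|_\infty\le\max_k[2\ov\varkappa\|h_k\|_2+|h_k^TA\Delta|]$. We may therefore take
\begin{equation}\label{rhoH}
\varrho=\frac1{1-2\kappa}\max_k\Big[2\ov\varkappa\|h_k\|_2+2\max_{x\in\cX}|h_k^TAx|\Big].
\end{equation}
This is the quantity $\rho_H$ of \cite[(22a)]{BJN}, except that the factor 2 in front of $\ov\varkappa$ is missing there. Appendix \ref{app} shows that the theorem is false without it.

For \cite[Theorem 3.2]{BJN}, take $\varrho=\varrho_*$. Since (\ref{loc}) is invariant under $(\Delta,z)\mapsto(-\Delta,-z)$, this is the quantity denoted there by $\Opt_\infty$. In the problems $(P_2[i])$ of that paper it is always optimal to set $t=2sw_i$, so that $\Opt_2=\varrho_{2,H}=\sqrt{2s}\,\varrho_*$. Consequently its $\ov M_j$, $\ov Q$ and $\psi_H$ are our $M_j$, $Q$ and $\psi_\varrho$, and its error bound is (\ref{target}).

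\appendix
\section{The factor 2 in (\ref{rhoH})}\label{app}
Let $m=3$, $n=p=q=s=1$, $B=1$, $\cX=[-2,2]$ and $\|\cdot\|=|\cdot|$, with $S_1=1$ and $\cS=[0,1]$. Choose $\sigma$ so that $\ov\varkappa=1$, and let
\[
A=[0;1;0],\qquad N=[1;1;0],\qquad H=[1;0;0].
\]
Then $H^TA=0$, and (\ref{Qinf}) holds for every $\kappa>0$. Without the factor 2, formula (\ref{rhoH}) would read $\varrho=1/(1-2\kappa)$. Choose $\kappa$ so that this value satisfies $\varrho^2=3/2$. Then $Q^{-2}=8I_3+6NN^T$.

The vectors $[0;1;0]$ and $[7;-3;\pm\sqrt{70}]$ are pairwise orthogonal with respect to $Q^{-2}$. After normalization they are the columns of $G_2=Q\Gamma$ for an orthogonal $\Gamma$, the first column being $[0;1;0]/\sqrt{14}$. Take $\mu,\tau,\rho,\Theta_1,G_1$ equal to zero, $\lambda=\sqrt{14}/2$ and $\Theta_2=\Gamma\Diag\{\lambda,0,0\}\Gamma^T$. Condition (\ref{lmi}) holds because $\lambda\cdot\lambda/14=1/4$, and the right-hand side of (\ref{target}) equals $\sqrt{14}$.

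Now let $x_*=-2$, $\nu_*=2$ and $\xi=[-1;1;0]$. We have $\xi\in\Xi$, since $10\le\sqrt{128}$. The pair $(\wh x,\wh\nu)=(2,0)$ has residual $A\wh x+N\wh\nu-\omega=\xi$. It is thus feasible for (\ref{l1}), and it is optimal because $\wh\nu=0$. Its error is $4>\sqrt{14}$.

\end{document}
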